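# Temporal Hyperproperties of Integer Loops: Decidability and Complete Coinductive Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coinductive proofs of $\forall^*\exists^*$ hyperproperties are incomplete. Regular prophecies repair this for finite-state systems. We study reactive programs over the unbounded integers that consist of one branch-free loop with affine assignments, I/O, nondeterministic assignments, and assumptions from a finite set $\Gamma$ of Presburger relations. A specification has an arbitrary quantifier prefix over a Boolean combination of $\Gamma$-invariants, Presburger conditions on initial events, and $\omega$-regular conditions on residues.

Call a relation *modular* if it is defined by affine equations and a condition on residues. We prove that verification is decidable exactly when all relations in $\Gamma$ are modular. If they are all cosets, every valid $\forall^*\exists^*$ invariant on simultaneous events has a coinductive proof with bounded lookahead and an affine coinduction hypothesis. In every other modular case, lookahead is insufficient, but adding finitely many $\omega$-regular prophecies yields witnesses for all such valid formulas. In all remaining cases, even $\exists\forall$ invariants are undecidable.

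## 1 Introduction

Many security requirements ask that each execution of a reactive system be accompanied by a second execution that explains the same observations differently. Consider a program that hides its secret inputs behind masks drawn one round in advance:

$$\texttt{mask}:\quad \textbf{havoc}\ r;\ \textbf{loop}\ \{\textbf{havoc}\ s;\ \textbf{input}\ h;\ \textbf{output}\ h+r;\ r:=s\}$$

Writing $o$ for the output, this program satisfies noninference:

$$\forall\tau_1\,\exists\tau_2\ \square\,(h_2=0\wedge o_1=o_2).$$

Correnson and Finkbeiner [10] introduced HyCo, a coinductive proof system for such properties, and applied it to imperative programs over the integers. HyCo builds the witness in lockstep with the universal trace. It therefore cannot verify `mask`, where the right value of $s$ depends on the next input. Their paper leaves completeness as a direction for future work and points to prophecy variables, which are complete for finite-state systems [6].

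Unbounded data bring a further difficulty. Every finite prefix of a trace can have a witness while the trace itself has none (Example 2.2). Thus compactness is unavailable, even for programs without conditionals.

In this paper, we settle decidability for branch-free integer loops, for every finite set $\Gamma$ of Presburger relations allowed in assumptions and invariants. On the decidable side, we also determine what a proof must know about the future. We make the following contributions:

1. **Decidability.** If $\Gamma$ is modular, the logic of Section 2.3 is decidable for all quantifier prefixes. Counterexamples can be taken to be linear recurrence sequences (Theorem 3.1). This covers `mask` and both program examples of [10].

2. **Complete coinductive proofs.** If $\Gamma$ consists of cosets, every valid $\forall^*\exists^*\square\varphi$, with $\varphi$ a $\Gamma$-relation on simultaneous events, has a HyCo proof with bounded lookahead. The lookahead and an affine coinduction hypothesis can be computed (Theorem 4.1).

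3. **Prophecies.** For every other modular $\Gamma$, finite lookahead is incomplete for these formulas. Bounded lookahead together with finitely many $\omega$-regular prophecies always suffices to construct witnesses (Theorems 5.1 and 5.2).

4. **Undecidability.** For every non-modular $\Gamma$, formulas $\exists\forall\square\varphi$ are undecidable (Theorem 6.1).

## 2 Preliminaries

### 2.1 Relations on Integers

A relation $R\subseteq\mathbb Z^k$ is *affine* if it is empty or a coset of a subgroup. Equivalently, it is closed under $(a,b,c)\mapsto a-b+c$.

A relation is *modular* if it has the form $U\cap C$, where $U$ is the solution set of finitely many affine equations and $C+m\mathbb Z^k=C$ for some $m\ge1$. For instance, "$x=2y$, and $3\mid x$ or $5\mid y$" is modular. The relations $x<y$ and $x\ne0$ are not.

**Lemma 2.1.** A nonempty relation is modular iff it is invariant under a group of translations whose rank is the dimension of its affine hull.

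*Proof.* Write $U^\circ=U-U$. A nonempty set $U\cap C$ lies in $U$ and is invariant under $mU^\circ$. Conversely, let $U$ be the set of integer points in the hull of $R$. The given group contains $mU^\circ$ for some $m$. Since $U^\circ\cap m\mathbb Z^k=mU^\circ$, we get $R=U\cap(R+m\mathbb Z^k)$. ∎

In particular, affine relations are modular, and so are projections of modular relations.

Fix a finite set $\Gamma$ of Presburger-definable relations. A *$\Gamma$-relation* is defined by an existentially quantified conjunction of affine equations and atoms $R(e_1,\dots,e_k)$, with $R\in\Gamma$ and the $e_i$ affine expressions. We call $\Gamma$ affine, or modular, if all its members are. All $\Gamma$-relations then have the same property.

### 2.2 Systems and Programs

A *$\Gamma$-system* has events in $\mathbb Z^k$, states in $\mathbb Z^n$, and an extra initial state $\iota$. It is given by $\Gamma$-relations $T_0$ and $T$. A *run* is an infinite sequence of *steps* $(e_i,s_i)$ such that

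$$(e_0,s_0)\in T_0\qquad\text{and}\qquad(s_i,e_{i+1},s_{i+1})\in T\ \text{ for all } i.$$

Its *trace* is $e_0e_1\cdots$.

These systems model programs $P_0;\ \textbf{loop}\ P_1$. Here $P_0$ and $P_1$ are sequences of affine assignments, **input**, **output**, **havoc**, and assumptions of $\Gamma$-relations, and $P_1$ performs I/O. To obtain a system, group the events into blocks of length $B$, where $B$ exceeds the number of events in $P_0$ and is a multiple of the number in $P_1$. Every block then ends at the same program location. For several programs, use a common $B$.

### 2.3 Temporal Hyperproperties

The logic $\mathrm{Hyper}(\Gamma)$ has the syntax

$$\Psi::=\forall^{TS}\Psi\mid\exists^{TS}\Psi\mid\psi\qquad\qquad\psi::=\square\varphi\mid\theta\mid\Lambda\mid\neg\psi\mid\psi\wedge\psi .$$

Quantifiers range over the traces of $\Gamma$-systems. The atoms refer to all quantified traces:

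- $\square\varphi$ requires a $\Gamma$-relation $\varphi$ to hold on every window of some fixed length. It is *pointwise* if that length is one.
- $\theta$ is a Presburger condition on finitely many initial events.
- $\Lambda$ is an $\omega$-regular condition on the traces modulo some $m$, such as an LTL formula over congruences.

By taking synchronous products, we write $\forall^*\exists^*$ formulas as $\forall^{TS_1}\exists^{TS_2}\psi$. A *witness function* maps each run of $TS_1$ to a run of $TS_2$ so that the two traces satisfy $\psi$.

**Example 2.2.** Can the following program output every integer sequence $x$?

$$\textbf{havoc}\ y;\ \textbf{loop}\ \{\textbf{havoc}\ z;\ \textbf{output}\ y-2z;\ y:=z\}$$

We need $y_i=x_i+2y_{i+1}$ for all $i$. Every finite prefix can be solved backwards. But for $x=1,0,1,0,\dots$, the equations make $3y_0+1$ divisible by every power of $4$, which is impossible. This $\forall\exists$ invariant is false, although no finite prefix refutes it.

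### 2.4 Streams as Power Series

We identify an integer stream $y$ with $\sum_i y[i]t^i$ and use three rings:

$$P=\mathbb Z[t]\quad\subseteq\quad S=\{f/s\mid f\in P,\ s\in1+tP\}\quad\subseteq\quad V=\mathbb Z[[t]].$$

Elements of $S$ are linear recurrence sequences. They are ultimately periodic modulo every $m$. For a finite set $K$ of vectors, $VK$ denotes its span over $V$, and similarly for the other rings. Streams carry the prefix topology.

We use the decidability of Presburger arithmetic, the effective closure properties of $\omega$-regular languages, and the following standard facts.

- **(A1)** $V$ is flat over $P$ and faithfully flat over $S$ [22, §8]. Thus, for a matrix $A$ over $P$, the solutions of $Ay=0$ over $V$ are spanned by those over $P$. If $b$ is a vector over $S$ and $Ay=b$ is solvable over $V$, it is solvable over $S$.
- **(A2)** Let $N$ be a submodule of a finitely generated $V$-module $M$. Then $N$ is $t$-adically closed, and some $c$ satisfies $N\cap t^{n+c}M\subseteq t^nN$ for all $n$ (Krull and Artin–Rees [22, §8]).
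- **(A3)** In a finitely generated commutative ring, if $1+xf$ is a unit for every $f$, then $x$ is nilpotent [12, Theorem 4.19].
- **(A4)** Gröbner bases, syzygies, intersections and primary decompositions of submodules of $P^k$ are computable [19].
- **(A5)** No group is a finite union of cosets of subgroups of infinite index [23].

## 3 Deciding Hyperproperties, Algebraically

**Theorem 3.1 (Decidability).** If $\Gamma$ is modular, validity of $\mathrm{Hyper}(\Gamma)$ formulas is decidable. If a formula beginning with universal quantifiers is false, it has a counterexample whose runs are tuples of streams in $S$.

The proof eliminates quantifiers in a logic of integer streams. Its main step concerns negated linear constraints. We show that each such constraint either is determined by a finite prefix and the residues, or can be satisfied without changing them.

### 3.1 A Logic of Integer Streams

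A *kernel* is a subgroup of $V^n$ defined by finitely many constraints

$$\forall i.\ \ a_0\cdot y[i]+\dots+a_r\cdot y[i+r]=0\qquad(a_j\in\mathbb Z^n).$$

This constraint says that $(\sum_j a_jt^{r-j})\cdot y$ is a polynomial of degree less than $r$. Hence every kernel has the form $\{y\mid Ay\in D\}$, where $A$ is a matrix over $P$ and $D\subseteq P^k$ is given by a degree bound on each coordinate.

A *linear set* is a coordinate projection of a kernel. Linear sets are subgroups, and they are closed under intersection and projection.

For $e\ge1$, the *observation* of $y$ is

$$o_e(y)=\big(y[0]\cdots y[e-1],\ \ y\bmod e\big).$$

This is a group homomorphism with kernel $e\,t^eV^n$. A set of observations is *tame* if it is a finite union of products of a Presburger set and an $\omega$-regular set. Tame sets are effectively closed under Boolean operations, sums, and preimages under subtraction, and their emptiness is decidable. A tame condition on $o_e$ is also a tame condition on $o_{e'}$ whenever $e\mid e'$.

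*Stream logic* is first-order logic over $V$ with atoms $y\in G$ and $o_e(y)\in\Theta$, for kernels $G$ and tame sets $\Theta$.

For modular $\Gamma$, the logic $\mathrm{Hyper}(\Gamma)$ translates into stream logic. The stream $1,1,\dots$ is defined by $u[i+1]=u[i]$ and $u[0]=1$, and it makes all affine equations homogeneous. States and existentially quantified auxiliary integers become quantified streams. Initial conditions and conditions on residues are tame.

### 3.2 Solving Linear Constraints

**Lemma 3.2.** Given a linear set $H\subseteq V^n$, one can compute finite sets $K\subseteq P^n$ and $L\subseteq S^n$ with $H=VK+\mathbb ZL$.

*Proof.* This form is preserved by projection, so let $H=\{y\mid Ay\in D\}$. Let $K$ generate the solutions of $Ay=0$ over $P$. By (A1), $A$ induces an isomorphism

$$H/VK\ \cong\ D\cap AV^n\ =\ D\cap AS^n.$$

The last group is finitely generated, because $D$ is. Given its generators, we find a preimage in $S^n$ of each by enumeration. These preimages form $L$.

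It remains to compute the generators. The module $M=P^k\cap AS^n$ is the intersection of those primary components of $AP^n$ whose prime $\mathfrak p$ avoids $1+tP$. This condition says $1\notin\mathfrak p+tP$, so $M$ is computable by (A4). Take a Gröbner basis of $M$ for a degree-compatible order. The elements of $M$ below a given degree are generated, as a group, by the multiples $t^jg$ of basis vectors below that degree. Intersecting this lattice with $D$ gives the generators. ∎

**Lemma 3.3.** Let $H=VK+\mathbb ZL$, with $K\subseteq P^n$ and $L\subseteq S^n$ finite. Then:

1. $o_e(H)$ is effectively tame, and $H\bmod e$ is closed and $\omega$-regular.
2. If a tame set meets $o_e(H)$, it meets $o_e(H\cap S^n)$.

*Proof.* Replace $K$ by $t^eK$, and add the vectors $t^jk$ with $j<e$ and $k\in K$ to $L$. This leaves $H$ unchanged. Now write

$$y=\sum_i u_ik_i+\sum_j c_jl_j\qquad(u_i\in V,\ c_j\in\mathbb Z).$$

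The first $e$ entries of $y$ are linear in $c$ and independent of $u$. The residue of $y$ depends only on the residues of $u$ and $c$. So each of the finitely many values of $c\bmod e$ contributes a product of two sets.

The first factor is Presburger. The second is the image of all residue streams $u$ under a sliding-window map, translated by an ultimately periodic stream. It is therefore compact and $\omega$-regular. This proves (1).

For (2), fix a value of $c$ that gives an observation in the tame set. The suitable residue streams $u$ form a nonempty $\omega$-regular set. It contains an ultimately periodic word, which lifts to $S$. ∎

### 3.3 Thick and Thin Subgroups

**Lemma 3.4.** Let $G\subseteq V^n$ be a kernel and $H\subseteq V^n$ a linear set. Put $G_e=G\cap\ker o_e\cap S^n$. One of the following holds, and one can decide which:

- $H$ is *thick* in $G$: we have $G\cap\ker o_e\subseteq H$ for some $e$, which can be computed.
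- $H$ is *thin* in $G$: for every $e$, the group $H\cap G_e$ has infinite index in $G_e$.

*Proof.* Write $G=\{y\mid Ay\in D\}$, and let $K$ generate the solutions of $Ay=0$ over $P$. We always have $e\,t^eSK\subseteq G_e$. Once $e$ exceeds the degrees in $D$, the condition $A(e\,t^eu)\in D$ forces $Au=0$, so

$$G\cap\ker o_e=e\,t^eVK.$$

Write $H=VK'+\mathbb ZL'$. For each $k\in K$, compute the ideal $J_k=\{f\in P\mid fk\in PK'\}$. Call a polynomial *harmless* if it has the form $c\,t^js$, with $c$ a nonzero integer and $s\in1+tP$.

Suppose every $J_k$ contains a harmless polynomial $c\,t^js$. Since $s$ is a unit in $V$, we get $c\,t^jk\in VK'$. Any sufficiently large common multiple $e$ of the numbers $c$ then satisfies $e\,t^eVK\subseteq VK'$. So $H$ is thick.

Conversely, suppose $H\cap G_e$ has finite index in $G_e$ for some $e$, and fix $k\in K$. Multiplying by the index gives $Sw\subseteq H$ for some $w=c\,t^ek$ with $c\ne0$. Let

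$$I=\{f\in S\mid fw\in VK'\}.$$

The additive group of $S/I$ embeds in the finitely generated group $H/VK'$, so $S/I$ is a finitely generated ring. Every element $1+tf$ is a unit in $S$. By (A3), some power $t^j$ lies in $I$. By (A1), $t^jw\in SK'$. Clearing denominators gives a harmless polynomial in $J_k$. Hence $H$ is thin whenever some $J_k$ has no harmless member.

Finally, we decide whether $J_k$ has such a member. The zero ideal does not. Otherwise, let $g\in P$ be a primitive generator of $J_k\mathbb Q[t]$. If $J_k$ contains $c\,t^js$, then $g$ divides $t^js$ in $P$ by Gauss's lemma, so the lowest nonzero coefficient of $g$ is $\pm1$. Conversely, if that coefficient is $\pm1$, all nonzero integer multiples of $g$ are harmless. One of them lies in $J_k$, and we can search for it. ∎

In Example 2.2, the possible outputs form $H=(t-2)V+\mathbb Z$. The lowest coefficient of $t-2$ is not $\pm1$, so $H$ is thin in $V$.

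### 3.4 Decidability Proof

For a subgroup $G$ of pairs $(x,y)$, let $\pi G$ be its projection to $x$, and let $G^0=\{y\mid(0,y)\in G\}$. A set is *basic* if it has the form

$$\{x\mid\exists y.\ (x,y)\in G\wedge o_e(y)\in\Theta\}$$

for a kernel $G$ and a tame set $\Theta$. Linear sets and the atoms of stream logic are basic. Basic sets are closed under intersection.

**Lemma 3.5.** Boolean combinations of basic sets are effectively closed under projection.

*Proof.* In a basic set, we may replace $\Theta$ by $\Theta+o_e(G^0)$, which is tame by Lemmas 3.2 and 3.3. All $y$ with $(x,y)\in G$ then agree on whether $o_e(y)\in\Theta$. So the complement of a basic set is the union of the complement of $\pi G$ and another basic set.

Every Boolean combination is therefore a finite union of sets $B\setminus\bigcup_iH_i$, with $B$ basic and finitely many linear sets $H_i$. After moving the projected coordinates into $y$, it remains to treat the condition

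$$\exists y.\ \ (x,y)\in G\ \wedge\ o_e(y)\in\Theta\ \wedge\ \bigwedge_i(x,y)\notin H_i.\tag{1}$$

Replacing $H_i$ by $H_i\cap G$, we may assume $H_i\subseteq G$. Apply Lemma 3.4 to $G^0$ and each $H_i^0$. Replace $e$ by a multiple that works for all thick indices $i$.

*Thick constraints concern only observations.* Let $i$ be thick and $(x,y)\in G$. If $(x,y_i)\in H_i$, then $y-y_i\in G^0$. By thickness, this difference lies in $H_i^0$ iff its observation lies in $o_e(H_i^0)$. Therefore $(x,y)\notin H_i$ is equivalent to

$$x\notin\pi H_i\quad\vee\quad\exists y_i.\ (x,y_i)\in H_i\ \wedge\ o_e(y)-o_e(y_i)\notin o_e(H_i^0).\tag{2}$$

*Thin constraints can be dropped.* Suppose $y$ satisfies all conjuncts of (1) except possibly the thin ones. Let $N$ be the group of vectors over $S$ in $G^0\cap\ker o_e$. For every $g\in N$, the vector $y+g$ satisfies the same conjuncts. For thin $i$, the set

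$$\{g\in N\mid(x,y+g)\in H_i\}$$

is empty or a coset of a subgroup of infinite index. By (A5), some $g\in N$ avoids all these sets.

Drop the thin conjuncts from (1), substitute (2) for the thick ones, and distribute. The result is a Boolean combination of basic sets. ∎

*Proof of Theorem 3.1.* By Lemma 3.5, every sentence reduces to a Boolean combination of basic sentences. A basic sentence says that $\Theta\cap o_e(G)\ne\emptyset$, which is decidable by Lemmas 3.2 and 3.3.

For the second claim, we show that every nonempty definable set contains a point over $S$. It suffices to solve (1) over $S$ when $x$ is the empty tuple. We may then take $y_i=0$ in (2), so all conjuncts other than the thin ones say that $y\in G$ and that $o_e(y)$ lies in a tame set. Lemma 3.3 provides such a $y$ over $S$. The correction $g\in N$ is also over $S$. ∎

## 4 From Validity to Coinductive Proofs

In this section, $\Gamma$ is affine and $\square\varphi$ is pointwise.

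### 4.1 Coinduction with Lookahead

For a set $I$ of pairs of states, the HyCo operator [10] is

$$\mathsf{feiF}_\varphi(I)=\{(s_1,s_2)\mid\forall s_1\xrightarrow{e_1}s_1'.\ \exists s_2\xrightarrow{e_2}s_2'.\ (e_1,e_2)\in\varphi\wedge(s_1',s_2')\in I\}.$$

Correnson and Finkbeiner prove that $\forall\exists\square\varphi$ holds whenever the pair of initial states belongs to a postfixed point of this operator.

Call a state *live* if an infinite $T$-path starts there. A *$d$-window* of $TS_1$ is a sequence $a_0,\dots,a_d$ of steps, linked by $T$, whose last state is live. The system $TS_1^{[d]}$ has these windows as its non-initial states:

- From $\iota$, it moves to any window with $a_0\in T_0$ and emits the event of $a_0$.
- From $a_0,\dots,a_d$, it moves to any window $a_1,\dots,a_{d+1}$ and emits the event of $a_1$.

Thus $TS_1^{[d]}$ adds a prophecy variable holding the next $d$ steps. It has the same traces as $TS_1$.

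Infinite paths are closed under $a-b+c$, so the live states form an affine set. This set is computable by Lemmas 3.2 and 3.3, after making the equations homogeneous. Hence the transitions of $TS_1^{[d]}$ are affine and computable.

**Theorem 4.1 (Completeness).** Let $\Gamma$ be affine and $\square\varphi$ pointwise. Then $\forall^{TS_1}\exists^{TS_2}\square\varphi$ is valid iff there are $d\ge0$ and an affine relation $I$ between the states of $TS_1^{[d]}$ and $TS_2$ such that

$$\{(\iota,\iota)\}\cup I\ \subseteq\ \mathsf{feiF}_\varphi(I).\tag{3}$$

For valid formulas, $d$ and $I$ can be computed.

Condition (3) gives a HyCo derivation with the rules Init, Step, Invariant, Step and Cycle. All its side conditions are in Presburger arithmetic.

**Example 4.2.** For `mask`, take one iteration as a step and $d=1$. A suitable hypothesis is $s_2=s_1+h_1^{\mathrm{next}}$. To preserve it, choose the input $h_2=0$ and take the next output of the first execution as the new mask.

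### 4.2 Completeness Proof

**Lemma 4.3.** Let $W\subseteq V^n$ be nonempty and defined by an affine condition on position $0$ and an affine condition on every pair of consecutive positions. Then $W=w_0+VK+\mathbb ZL$, with $w_0\in S^n$ and finite sets $K\subseteq P^n$ and $L\subseteq S^n$.

*Proof.* The set $W$ is definable, so Section 3.4 gives $w_0\in W\cap S^n$. The set $W-w_0$ is defined by the corresponding subgroups. Writing these in terms of generators shows that the conditions on consecutive positions define a linear set $VK+\mathbb ZL$. Replace $K$ by $tK$ and add the old $K$ to $L$. The initial condition now only restricts the coefficients of $L$ to a subgroup. ∎

The next lemma says that a change far in the future can be absorbed without revising earlier choices.

**Lemma 4.4 (Exchange).** Let $W$ be as in Lemma 4.3. Let $q$ be a $V$-linear map into $M=V^a\times(V/mV)^b$ such that $q(W)$ is closed. There is a constant $d$ with the following property for every $j$.

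If $w\in W$, and $z\in q(W)$ agrees with $q(w)$ on the first $j+d$ positions, then some $w'\in W$ satisfies $q(w')=z$ and agrees with $w$ on the first $j$ positions.

*Proof.* The submodule $N=q(VK)$ is closed by (A2). The group $Z=N+q(\mathbb ZL)$ is a translate of $q(W)$, so it is a complete metric space. It is also a countable union of cosets of $N$. By the Baire category theorem, $N$ is open in $Z$. Hence $Z\cap t^iM\subseteq N$ for some $i$.

Take $c$ from (A2) and put $d=\max(i,c)$. Then

$$z-q(w)\ \in\ Z\cap t^{j+d}M\ \subseteq\ N\cap t^{j+c}M\ \subseteq\ q(t^jVK).$$

Add a preimage in $t^jVK$ to $w$. ∎

*Proof of Theorem 4.1.* If (3) holds, validity follows from the soundness of HyCo.

Conversely, assume validity. If $TS_1$ has no run, take $I=\emptyset$. Otherwise, let $W$ be the set of pairs of runs $(\rho,\sigma)$ that satisfy $\square\varphi$, and let $q(\rho,\sigma)=\rho$. Validity says that $q(W)$ is the set of all runs of $TS_1$, which is closed. Take $d$ from Lemma 4.4 and define

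$$I_0=\{(\rho[j..j+d],\ \text{the state of }\sigma[j])\mid j\ge0,\ (\rho,\sigma)\in W\}.$$

We check (3) for $I_0$. An initial window extends to a run. That run has a witness, whose first step is the required answer.

Now take a pair in $I_0$ arising from $(\rho,\sigma,j)$, and a transition that appends a step $a$ to its window. The new last state is live, so $\rho[0..j+d]\,a$ extends to a run $\rho'$. By Lemma 4.4, $\rho'$ has a witness $\sigma'$ that agrees with $\sigma$ through position $j$. Answer with $\sigma'[j+1]$. The resulting pair lies in $I_0$.

To make the hypothesis affine, put

$$I_{k+1}=\{p-p'+p''\mid p,p',p''\in I_k\}.$$

We show by induction that each $I_k$ is a postfixed point. Let $\tau$ be a universal transition from $p-p'+p''$, viewed as an integer vector. Every window has a successor, so we can choose universal transitions $\tau'$ and $\tau''$ from $p'$ and $p''$. Then $\tau+\tau'-\tau''$ is a universal transition from $p$. Let $\alpha,\alpha',\alpha''$ be answers to the transitions from $p,p',p''$. Since $\varphi$ and the transitions of $TS_2$ are affine, $\alpha-\alpha'+\alpha''$ answers $\tau$ and leads into $I_{k+1}$.

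The increasing union $I=\bigcup_kI_k$ is affine and satisfies (3). Finally, affine relations have finite descriptions, and (3) is a Presburger sentence. Enumerating pairs $(d,I)$ therefore finds a proof. ∎

## 5 From Lookahead to Prophecies

Modular relations can describe any finite-state system, by storing its state as a residue. In this setting, a witness may depend on the unbounded future.

### 5.1 Regular Prophecies Suffice

**Theorem 5.1.** Let $\Gamma$ be modular and $\square\varphi$ pointwise. Suppose $\forall^{TS_1}\exists^{TS_2}(\square\varphi\wedge\Lambda)$ is valid. Then there are a constant $d$, a modulus $m'$, finitely many $\omega$-regular languages $\Xi_i$, and a witness function $\rho\mapsto\sigma$ such that $\sigma[j]$ depends only on

$$\rho[0..j+d]\qquad\text{and}\qquad\{i\mid\rho[j+d+1\ldots]\bmod m'\in\Xi_i\}.$$

*Proof.* We may assume that $TS_1$ has a run $\rho_0$. Split the relations of both systems, and $\varphi$, into equations and residue conditions. Choose a common modulus $m$ for these conditions and for $\Lambda$.

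Let $X$ be the set of sequences satisfying the equations of $TS_1$. Let $W$ be the set of pairs $(\rho,\sigma)$ satisfying all the equations. Put $X^\circ=X-X$ and $W^\circ=W-W$. A pair in $W$ consists of a run and a witness exactly when its residues modulo $m$ satisfy a fixed $\omega$-regular condition $\Lambda'$.

*The possible residues of $\sigma$ depend only on $\rho\bmod m^2$.* For $\xi\in X^\circ$, both $\rho_0$ and $\rho_0+m\xi$ are runs. Subtracting their witnesses gives $(m\xi,\eta)\in W^\circ$ for some $\eta$. Hence $(m^2\xi,m\eta)\in W^\circ$.

Since $X^\circ$ is defined by homogeneous equations, any two elements of $X$ that are congruent modulo $m^2$ differ by some such $m^2\xi$. Define

$$q(\rho,\sigma)=(\rho,\ \sigma\bmod m),\qquad B=\{(\rho\bmod m^2,\ \sigma\bmod m)\mid(\rho,\sigma)\in W\}.$$

We have shown that

$$q(W)=\{(\rho,r)\mid\rho\in X,\ (\rho\bmod m^2,r)\in B\}.$$

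By Lemmas 4.3 and 3.3, $B$ is closed and $\omega$-regular. In particular, $q(W)$ is closed. Take $d$ from Lemma 4.4 and $m'=m^2$.

*Choosing the residues.* Every $\omega$-regular relation contains the $\omega$-regular graph of a function with the same domain [24]. Apply this to the pairs in $B$ that satisfy $\Lambda'$, and call the function $F$. By validity, every run $\rho$ gives a point

$$z=\big(\rho,\ F(\rho\bmod m^2)\big)\in q(W).$$

Take a deterministic parity automaton for the graph of $F$. For each state $i$, let $\Xi_i$ contain the inputs that are accepted from $i$ together with some output. A word $v$ of length $k$ is a prefix of $F(u)$ iff reading $(u[0..k-1],v)$ leads to a state $i$ with $u[k\ldots]\in\Xi_i$. Hence the data in the statement determine $z[0..j+d]$.

*Lifting the residues.* For each $j$, choose $w_j\in W$ so that $q(w_j)$ agrees with $z$ on the first $j+d$ positions. Make the choice depend only on those positions. By Lemma 4.4, we can choose $w_{j+1}$ to agree with $w_j$ on the first $j$ positions.

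The sequence converges to some $w\in W$ with $q(w)=z$. Its residues satisfy $\Lambda'$, so $w=(\rho,\sigma)$ for a witness $\sigma$. The step $\sigma[j]$ is read from $w_{j+1}$, and so depends only on $z[0..j+d]$. ∎

### 5.2 Prophecies Are Necessary

**Theorem 5.2.** If $\Gamma$ is modular but not affine, some valid formula $\forall\exists\square\varphi$, with $\square\varphi$ pointwise, has no continuous witness function. In particular, no finite lookahead suffices.

We use three facts from universal algebra.

1. A relation on a finite structure is definable by an existentially quantified conjunction of atoms iff all polymorphisms preserve it [3].
2. A finite idempotent algebra without a Taylor term has a subalgebra with a two-element quotient on which all operations are projections [3].
3. A finite idempotent abelian algebra with a Taylor term has a term $f$ with $f(x,y,y)=f(y,y,x)=x$ [2, 17].

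*Proof.* Take a non-affine member $U\cap C$ of $\Gamma$, with modulus $m$. Parametrizing $U$ by $\mathbb Z^k$ gives a non-affine $\Gamma$-relation $R$ with $R+m\mathbb Z^k=R$.

Consider $\mathbb Z/m$ with addition, all constants, and $R\bmod m$. Its polymorphisms are idempotent linear maps, so they form an abelian algebra. The only linear map satisfying the identities in (3) is $x-y+z$, and it does not preserve $R$. So the algebra has no Taylor term.

By (2), there are disjoint nonempty sets $D_0,D_1$ such that all polymorphisms preserve

$${\preceq}\ =\ (D_0\cup D_1)^2\setminus(D_1\times D_0).$$

By (1), the pullback of $\preceq$ to $\mathbb Z$ is a $\Gamma$-relation. Fix integers $d_0,d_1$ with residues in $D_0,D_1$.

Let $TS_1$ emit pairs $(a,b)$, starting at $(d_0,d_1)$, with transitions $a\preceq a'\preceq b'\preceq b$. Let $TS_2$ choose an integer $y$ and emit it forever. Then

$$\forall^{TS_1}\exists^{TS_2}\ \square\,(a\preceq y\preceq b)$$

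is valid: choose $y=d_1$ if the residue of $a$ ever enters $D_1$, and $y=d_0$ otherwise.

A run can stay at $(d_0,d_1)$ for arbitrarily long and then move to $(d_1,d_1)$ or to $(d_0,d_0)$. These alternatives force the residue of $y$ into $D_1$ and $D_0$, respectively. So every witness function is discontinuous at the constant run. ∎

## 6 Beyond Modular Relations

**Theorem 6.1 (Undecidability).** If the finite set $\Gamma$ of Presburger relations is not modular, validity of formulas $\exists^{TS_1}\forall^{TS_2}\square\varphi$, with $\square\varphi$ pointwise, is undecidable.

### 6.1 Two Minimal Obstructions

**Lemma 6.2.** If $\Gamma$ is not modular, then $\{0,1\}$ is a $\Gamma$-relation, or $\mathbb Z\setminus F$ is a $\Gamma$-relation for some finite nonempty $F$.

*Proof.* Assume that neither is the case. We show in three steps that $\Gamma$ is modular.

*Step 1: a $\Gamma$-relation $T\subseteq\mathbb Z$ bounded on one side has at most one element.* Otherwise, after negating if necessary, let $a<b$ be its two least elements. Then $T\cap(a+b-T)=\{a,b\}$. The preimage of this set under $w\mapsto a+w(b-a)$ is $\{0,1\}$.

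*Step 2: a $\Gamma$-relation $T\subseteq\mathbb Z$ with at least two elements is periodic.* Since $T$ is Presburger, there is an $m$ such that $T$ meets each class modulo $m$ in a set that is cofinite in the class or bounded on one side. By Step 1 and our assumption, each class is either *full*, meaning contained in $T$, or meets $T$ at most once. Call sets with this property *tidy*.

Suppose some $a\in T$ is alone in its class. Choose another $b\in T$, and pull $T$ back along $w\mapsto a+w(b-a)$. This gives a tidy $\Gamma$-relation that contains $0$ and $1$ and in which the class of $0$ is not full. Among all such relations, choose $T'$ with a minimal set $Q\subseteq\mathbb Z/m$ of full classes. By Step 1, $Q$ is nonempty.

The set $T'\cap(1-T')$ is another such relation, so minimality gives $Q=1-Q$. For $c\in Q$, choose an integer $v$ in the class $c$. Then $v\ne0$, and $\{w\in T'\mid vw\in T'\}$ is again such a relation. Its full classes are the $c'\in Q$ with $cc'\in Q$. Minimality gives $cQ\subseteq Q$.

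Thus $Q$ is a finite multiplicative semigroup, and it contains an idempotent $\varepsilon$. But then $0=\varepsilon(1-\varepsilon)\in Q$, a contradiction. So $T$ is a union of full classes.

*Step 3: every nonempty $R\in\Gamma$ is modular.* By Presburger quantifier elimination, there is an $m$ such that, on each class $C$ of $\mathbb Z^k$ modulo $m$, the set $R$ is a Boolean combination of half-spaces. For $a,b\in R$, Step 2 shows that

$$T_{ab}=\{w\mid a+w(b-a)\in R\}$$

is periodic.

If $a\in R\cap C$ and $b\in R$, then $T_{ab}$ contains a nonzero multiple of $m$. Hence every nonempty $R\cap C$ has the same affine hull as $R$.

If $a,b\in R\cap C$, membership in $T_{ab}$ is also eventually constant, so $T_{ab}=\mathbb Z$. In particular, $R\cap C$ is closed under reflection in each of its points. Composing two reflections shows that it is invariant under translation by $2(b-a)$.

These translations generate a group of full rank in the direction of the hull. So does the intersection of these groups over the finitely many classes that meet $R$. Lemma 2.1 now applies. ∎

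### 6.2 Reading One Integer at Two Speeds

**Lemma 6.3.** If $\{0,1\}$ is a $\Gamma$-relation, it is undecidable whether a $\Gamma$-system has a run.

*Proof.* Every finite set of vectors $v_j$ is a $\Gamma$-relation. Indeed, it is the set of sums $\sum b_jv_j$ with $b_j\in\{0,1\}$ and $\sum b_j=1$. In particular, this holds for the transition table $\delta$ of a finite automaton over triples of base-$\beta$ digits.

Consider the system with states $(y,z,p)$ that starts with $y=z$ and $p$ initial, and has the transitions

$$y=\beta y'+a,\qquad z=\beta^2z'+a_1+\beta a_2,\qquad(p,a,a_1,a_2,p')\in\delta.$$

Let $w_0w_1\cdots$ be the $\beta$-adic expansion of the initial value of $y$. At time $i$, the automaton reads $(w_i,w_{2i},w_{2i+1})$. The expansion of an integer ends in $0^\omega$ or $(\beta-1)^\omega$, and every word ending in $0^\omega$ is such an expansion.

Fix a deterministic Turing machine with a one-way infinite tape. Use the digits $1,\dots,\beta-2$ for its states and tape symbols, a separator $\#$, and a padding symbol $\circ$. Pairs of consecutive configurations of equal length form a regular language. We build an automaton with two phases and a sink. The sink reads everything. Outside the sink, the automaton blocks on the digits $0$ and $\beta-1$, and whenever a check fails. Thus every run of the system reaches the sink.

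- *Phase one* lasts for a nondeterministically chosen number $\ell$ of steps. It checks that $w_0\cdots w_{\ell-1}$ is padding. It also checks that $w_0\cdots w_{2\ell-1}$ consists of padding, then $\#$, then an initial configuration $c_0$ on a blank tape.
- *Phase two* checks that $w_{2i+1}=\circ$, that $w_{2i}=\circ$ iff $w_i=\circ$, and that $w_{2i}=\#$ iff $w_i=\#$. At each $w_i=\#$ after the first, it checks that the non-padding pairs $(w_i,w_{2i})$ since the previous separator spell two consecutive configurations. It enters the sink when $w_i$ is the halting state.

Let block $j$ consist of the positions in $[2^j\ell,2^{j+1}\ell)$. While $w_i$ traverses block $j$, the other two digits traverse block $j+1$. By induction, once the separator of block $j$ has been passed in phase two, that block spells $\#c_j$ up to padding, where $c_j$ is the $j$th configuration. So the sink is reached only if the machine halts.

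Conversely, if the machine halts, choose $\ell$ large enough for its computation. Write the configurations in this format, repeat the last one in one more block, and append zeros. The resulting integer starts a run. ∎

*Proof of Theorem 6.1.* Apply Lemma 6.2. If $\{0,1\}$ is a $\Gamma$-relation, Lemma 6.3 makes $\exists^{TS}\square\,\mathit{true}$ undecidable, and we add a dummy universal quantifier.

Otherwise, some $\mathbb Z\setminus F$ is a $\Gamma$-relation. Let $TS_1$ be the system of Lemma 6.3 without the constraints $b_j\in\{0,1\}$. It emits the vector $b$ at each transition, and the zero vector first. Let $TS_2$ emit arbitrary integers $u\notin F\cup(F+1)$. Let $\varphi$ require $u-b_j\notin F$ for every $j$.

This holds for all such $u$ iff $F+b_j\subseteq F\cup(F+1)$. Comparing minima and maxima shows that the inclusion holds iff $b_j\in\{0,1\}$. So $\exists^{TS_1}\forall^{TS_2}\square\varphi$ is valid iff the machine halts. ∎

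## 7 Related Work and Discussion

### 7.1 Games, Lookahead and Prophecies

HyCo [10] is a coinductive form of the game of Coenen et al. [9]. Prophecy variables are due to Abadi and Lamport [1]. For finite-state systems, HyperLTL model checking is decidable [16], and Beutner and Finkbeiner [6] proved that $\omega$-regular prophecies make the $\forall^*\exists^*$ game complete. Winter and Zimmermann extended this to all prefixes [27] and decided the existence of computable Skolem functions [26]. Holtmann, Kaiser and Thomas [18] showed that continuous strategies for regular games need only bounded delay.

These finite-state results use automata that represent the whole system. Theorems 4.1 and 5.1 allow unbounded data and infinite branching. Their bound on lookahead comes from Baire category and the Artin–Rees lemma.

For infinite-state programs, predicate abstraction [7] and symbolic execution [11] support general control flow, but are not decision procedures. Example 2.2 shows that refutation by finite prefixes is incomplete already for affine loops.

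### 7.2 Linear Programs and Modules

Affine invariants go back to Karr [20]. Inversion with delay for linear circuits over fields was studied by Massey and Sain [21], and simulation between linear systems by van der Schaft [25]. Fagnani and Zampieri [14] studied linear shifts over principal ideal domains.

The use of Neumann's lemma to eliminate quantifiers comes from the Baur–Monk theorem for modules [4]. Section 3 carries out such an elimination effectively for integer streams, in the presence of Presburger and $\omega$-regular observations. Lemma 3.4 is what makes this combination possible.

### 7.3 Classifications and Lower Bounds

Classifying problems by their allowed relations is the method of constraint satisfaction [3]. Theorem 5.2 is close to the observation of Feder and Vardi [15] that adding a non-coset to a finite abelian group gives hard constraints. Bodirsky et al. [8] classify constraint problems definable in $(\mathbb Z,+,1)$.

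Undecidability from doubling positions is familiar in monadic arithmetic [13]. Ben-Amram, Genaim and Masud [5] encode control by $0/1$ variables in integer linear-constraint loops. They prove that termination for partially specified inputs is EXPSPACE-hard. Lemma 6.3 shows that termination of such loops from a given polyhedron of initial states is undecidable. It does not address termination from all states.

## 8 Conclusion

For branch-free integer loops and the logic $\mathrm{Hyper}(\Gamma)$, every finite set of Presburger relations falls into one of three cases.

| $\Gamma$ | Validity | Witnesses for pointwise $\forall^*\exists^*\square\varphi$ |
|---|---|---|
| Affine | Decidable | Bounded lookahead and an affine HyCo hypothesis suffice |
| Modular, not affine | Decidable | Lookahead alone fails; adding regular prophecies suffices |
| Not modular | Undecidable for $\exists\forall\square\varphi$ | Not classified |

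Several questions remain. We give no complexity bounds, and the proofs are not mechanized. The $\forall^*\exists^*$ fragment on its own is also not fully classified. It is undecidable whenever $\{0,1\}$ is a $\Gamma$-relation. In the other non-modular cases, rescaling $\mathbb Z\setminus F$ defines $x\ne0$. The fragment then includes the question of whether a linear recurrence sequence avoids zero, so deciding it would decide the Skolem problem.
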